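# Unlimited Sampling of Multiband Signals: Bit Depth and Sampling Rate under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shtendel and Bhandari unfold the modulo samples of a signal with $P$ spectral bands at a rate proportional to $2^P$, starting from a run of fold-free samples. We study how far this can be improved for arbitrary carriers and worst-case noise of size $\epsilon\lambda$, where $\lambda$ is the folding threshold. Let $\rho$ be the oversampling factor over the Landau rate, and let $D\ge3$ be the dynamic range. For $\ln(PD)\ll\rho\le P/2$, the largest tolerable $\epsilon$ is $(1+o(1))/\sqrt P$ as $P\to\infty$. It is $(1+o(1))/\sqrt{2P}$ if the carriers are unknown. In this range, $\frac12\log_2P+O(1)$ bits are necessary and sufficient for undithered scalar quantization. At a fixed noise level, no decoder avoids an exponential rate: for $2/\sqrt P\le\epsilon\le2/5$, the least $\rho$ lies between $ce^{c\epsilon^2P}$ and $C\ln(PD)\,e^{C\epsilon^2P\ln(1/\epsilon)}$.

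## I. Introduction

A multiband (MB) signal occupies narrow frequency intervals inside a wide span. Its Landau rate [2] is set by the total width of these intervals and can lie far below its Nyquist rate. Radio and radar receivers try to exploit this difference. They must also digitize strong and weak bands together, often with few bits.

The Unlimited Sensing Framework [3] handles the amplitude range by folding the input into $[-\lambda,\lambda)$ and undoing the folds digitally. For lowpass signals, linear prediction unfolds noiseless samples at any rate above Nyquist [4]. Prediction was analyzed under statistical models in [5], guarantees under bounded noise appear in [3], [6], and stability in $\ell^2$ is studied in [7]. These results do not give worst-case limits in terms of the number of bands.

Shtendel and Bhandari [1] treat $P$ bands of half-width $\Omega_{\mathsf B}$ with a single channel. They unfold noiseless samples, wherever the carriers lie, when the sampling period satisfies

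$$
T<\frac{1}{2^{P-1}e\,\Omega_{\mathsf B}}. \tag{1}
$$

The factor $2^{P-1}$ bounds the $\ell^1$ norm of a product of modulated difference filters. The $\ell^1$ norm also governs noise amplification, and for their filter of order $N$ it can reach $2^{NP}$. This raises the question of whether the exponential belongs to the filter or to the problem. The answer depends on the bit depth.

**Contributions.** We keep the signal model of [1] and the assumption of a fold-free start, and we add worst-case bounded noise. Our lower bounds apply to all decoders, including nonlinear and noncausal ones.

1. An explicit filter replaces $2^{P-1}$ in (1) by $O(P\ln(PD))$ and tolerates noise of order $\lambda/\sqrt P$. It needs $O(P\ln^2(PD))$ fold-free samples (Theorem 1).
2. For $\ln(PD)\ll\rho\le P/2$, the tolerance $\lambda/\sqrt P$ is asymptotically optimal for worst-case carriers, including the constant. Unknown carriers cost a factor $\sqrt2$ (Theorem 2).
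3. At a fixed noise level or bit depth, the worst-case rate is exponential in $P$ (Theorem 4). The obstruction is typical: if enough carriers are drawn at random from an interval, then with high probability every uniform rate up to the Nyquist rate of that interval fails (Theorem 3).

Several tools come from work on pure tones. An $\ell^1$ bound of $\sqrt P$ for annihilating $P$ tones follows from Nikolski's approach to Schäffer's inequality [8]; see [9, Thm. 8(1)]. Lower bounds for that inequality use flat power sums, an idea of Bourgain described in [9]. We take our power sums from Andersson and Katz [13], [14] and from the random method of Erdős and Rényi [15]. Strengthening a bound by taking powers is familiar for power sums [10, Ch. 5] and from Alon's rank bound [11], which has a recent triangular version [12]. The main new tool is a filter that keeps the gain $(1+o(1))\sqrt P$ for bands of positive width, uniformly in the filter order.

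**Notation.** The space $\mathcal B_\Omega$ consists of bounded continuous functions with spectrum in $[-\Omega,\Omega]$. We write $x[k]=x(kT)$ and $\operatorname{sinc}t=(\sin t)/t$. A causal filter is identified with its power series $H(z)=\sum_{k\ge0}H[k]z^k$, and $\|H\|_1$, $\|H\|_2$ are norms of its coefficients. We put $\dot H=\frac{d}{d\xi}H(e^{\jmath\xi})$, so that $\|\dot H\|_2^2=\sum k^2|H[k]|^2$. The letters $c,C$ denote positive absolute constants.

## II. Towards Recovery

**Signal Model.** Given carriers $\omega_0,\dots,\omega_{P-1}$, let $\mathcal X$ be the space of signals

$$
x(t)=\sum_{p=0}^{P-1}\varphi_p(t)e^{-\jmath\omega_pt},\qquad \varphi_p\in\mathcal B_{\Omega_{\mathsf B}}. \tag{2}
$$

Let $\|x\|_\Sigma$ be the infimum of $\sum_p\|\varphi_p\|_\infty$ over all representations (2). This norm is translation invariant and dominates $\|x\|_\infty$. Inputs satisfy $\|x\|_\Sigma\le D\lambda$, with $D\ge3$ throughout. The bound $\max_p\|\varphi_p\|_\infty\le\beta$ used in [1] is covered by any $D\ge P\beta/\lambda$. Define

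$$
\theta=T\Omega_{\mathsf B},\qquad \rho=\frac{\pi}{P\theta},\qquad \zeta_p=e^{-\jmath\omega_pT}.
$$

Thus $\rho$ is the sampling rate divided by $P\Omega_{\mathsf B}/\pi$, the Landau rate of $P$ disjoint bands. We allow overlapping bands and repeated carriers. For fixed $T$ this makes no difference, since adding multiples of $2\pi/T$ to the carriers separates the bands without changing the samples.

**Problem Formulation.** Let $\mathscr M_\lambda$ reduce real and imaginary parts modulo $2\lambda$ into $[-\lambda,\lambda)$. The decoder observes

$$
y[k]=\mathscr M_\lambda(v[k]),\qquad v[k]=x[k]+\eta[k],\qquad |\eta[k]|\le\epsilon\lambda. \tag{3}
$$

We assume a fold-free start: $y[k]=v[k]$ for $k<0$. A decoder *unfolds* if it returns $v$ for every such pair $(x,\eta)$. As in [1], passing from the samples to $x(t)$ is a separate step, which needs an alias-free rate.

A *$b$-bit quantizer* partitions $[-\lambda,\lambda)$ into at most $2^b$ intervals. It reports the intervals containing the real and imaginary parts of $\mathscr M_\lambda(x[k])$. Equal intervals, represented by their midpoints, give (3) with $\epsilon=\sqrt2\,2^{-b}$.

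We study four quantities.

- $\epsilon^\star(P,\rho,D)$ is the supremum of the $\epsilon$ for which every list of $P$ carriers admits an unfolding decoder.
- $\rho^\star(P,\epsilon,D)$ is the infimum of the $\rho$ with the same property.
- $\epsilon^\star_{\rm blind}(P,\rho,D)$ is defined like $\epsilon^\star$, except that one decoder must serve all lists.
- $b^\star(P,\rho,D)$ is the least $b$ for which every list admits a $b$-bit quantizer and an estimator whose error is below $\lambda$ at every sample. This must hold for all inputs whose samples do not fold for $k<0$.

**Solution Approach.** Following [1], [4], we seek a causal filter $h$ with $h[0]=1$ and $\|h*v\|_\infty<\lambda$. It must suppress the signal and have small $\ell^1$ norm. We keep the zeros at the carriers, as in [1], and place a pole close to each zero. This turns each difference into a narrow notch. With $N$ equal notches per carrier, the argument of [8] bounds the gain only by about $\sqrt{NP}$. We remove the dependence on $N$ by nesting notches of three widths.

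### A. The Proposed Filter

For $0<\alpha\le1/4$, define the notch

$$
S_\alpha(z)=\frac{1-z}{(1+\alpha)-(1-\alpha)z}.
$$

Fix an integer $N\ge1$ and $0<\gamma\le1$. Set

$$
a=\frac{\gamma}{4P},\qquad a'=\gamma^4a,\qquad M=\frac N{a'},\qquad L=\lceil M(N+\ln(5M))\rceil,
$$

and let

$$
G=S_a\,S_{a'}\,S_{1/M}^{\,N},\qquad H(z)=\prod_{p=0}^{P-1}G(\zeta_pz). \tag{4}
$$

**Lemma 1.** *Let $h[k]=H[k]/H(0)$ for $0\le k\le L$, and $h[k]=0$ otherwise. If $\theta\le\gamma^5/(2eNP)$, then for all carriers and all $x\in\mathcal X$,*

$$
\sum_{k\ge1}|h[k]|\le(1+10\gamma)\sqrt P,\qquad \|h*x\|_\infty\le4\sqrt P\,e^{-N}\|x\|_\Sigma .
$$

*Proof.* Put $r_\alpha=(1-\alpha)/(1+\alpha)$, so that $S_\alpha(z)/S_\alpha(0)=(1-z)/(1-r_\alpha z)$. We have $|S_\alpha|\le1$ on the unit circle and $S_\alpha(0)\ge e^{-\alpha}$. Direct calculation also gives

$$
\left|\frac{S_\alpha(z)}{S_\alpha(0)}\right|=r_\alpha^{-1/2}\quad\text{on } |z|=r_\alpha^{-1/2},\qquad e^\alpha\le r_\alpha^{-1/2}\le e^{1.03\alpha}. \tag{5}
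$$

Write $H=UV$, where $U(z)=\prod_pS_a(\zeta_pz)$. Then $U(0)\ge e^{-\gamma/4}$ and $V(0)\ge e^{-2a'P}\ge e^{-\gamma/2}$.

**1) Wide notches.** Let $u=U/U(0)$ and $r=r_a$. By (5) and Parseval's identity on $|z|=r^{-1/2}$, we have $\sum_{k\ge1}|u[k]|^2r^{-k}=r^{-P}-1$. Cauchy–Schwarz gives

$$
\sum_{k\ge1}|u[k]|\le\left(\frac{r^{-P}-1}{r^{-1}-1}\right)^{1/2}\le\sqrt P\,r^{-P/2}\le e^{0.26\gamma}\sqrt P. \tag{6}
$$

This step is the argument of [8], [9].

**2) Narrow notches.** Since $|U|,|V|\le1$ on the unit circle,

$$
\|H-U\|_2^2\le\|V-1\|_2^2\le2(1-V(0))\le4a'P.
$$

The supplementary material proves the following bounds, which do not depend on $N$:

$$
\|\dot H\|_2^2\le\frac{3P}a,\qquad \|\dot U\|_2^2\le\frac P{3a}. \tag{7}
$$

Hence $\|\dot H-\dot U\|_2^2\le16P/(3a)$. Carlson's inequality [16] states that

$$
\Big(\sum_{k\ge1}|c_k|\Big)^4\le\pi^2\sum_{k\ge1}|c_k|^2\sum_{k\ge1}k^2|c_k|^2 .
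$$

It yields

$$
\sum_{k\ge1}|H[k]-U[k]|\le\sqrt\pi\,(64/3)^{1/4}\gamma\sqrt P\le3.81\gamma\sqrt P.
$$

Together with (6), this gives

$$
\sum_{k\ge1}\frac{|H[k]|}{H(0)}\le e^{0.76\gamma}(1+3.81\gamma)\sqrt P\le(1+10\gamma)\sqrt P. \tag{8}
$$

The last inequality holds at $\gamma=0$ and $\gamma=1$, and in between by convexity. All these estimates remain valid if a carrier is omitted from (4) while $a,a',M$ are kept fixed.

**3) Signal suppression.** The filter $S_\alpha$ is a first difference followed by a filter of $\ell^1$ norm $1/(2\alpha)$. For $\varphi\in\mathcal B_{\Omega_{\mathsf B}}$, Bernstein's inequality $\|\varphi'\|_\infty\le\Omega_{\mathsf B}\|\varphi\|_\infty$ bounds the $n$th difference by $\theta^n\|\varphi\|_\infty$. Since $\theta M/2\le1/e$ and $a\ge a'\ge1/M$,

$$
\|G*\varphi\|_\infty\le\frac\theta{2a}\,\frac\theta{2a'}\Big(\frac{\theta M}2\Big)^N\|\varphi\|_\infty\le e^{-N-2}\|\varphi\|_\infty .
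$$

The filter $G(\zeta_pz)$ maps $\zeta_p^k\varphi_p[k]$ to $\zeta_p^k(G*\varphi_p)[k]$. By (8), the product of the other factors, divided by its value at $0$, has $\ell^1$ norm at most $12\sqrt P$. Also $G(0)\ge e^{-3/4}$. Summing over $p$, the output of $H/H(0)$ is bounded by

$$
12e^{-5/4}\sqrt P\,e^{-N}\|x\|_\Sigma\le3.44\sqrt P\,e^{-N}\|x\|_\Sigma .
$$

**4) Truncation.** By (5) and the maximum principle,

$$
|H(z)/H(0)|\le e^{1.03P(a+2a')}\le2.2\qquad\text{for } |z|\le e^{1/M}.
$$

Cauchy's estimate bounds the $\ell^1$ norm of the coefficients beyond $L$ by $2.2Me^{-L/M}\le0.44e^{-N}$. Removing them changes the output by at most $0.44e^{-N}\|x\|_\Sigma$ and preserves (8). ∎

Faster sampling lowers the gain further, because a power of an MB signal is again an MB signal. For an integer $m\ge1$, put

$$
P_m=\binom{P+m-1}{m},\qquad K_m=\Big((1+10\gamma)\sqrt{P_m}\Big)^{1/m}.
$$

**Lemma 2.** *Suppose that*

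$$
\theta\le\frac{\gamma^5}{2e\,m^2NP_m}. \tag{9}
$$

*For every list of $P$ carriers there is a finite causal filter $h$ with $h[0]=1$ such that, for all $x\in\mathcal X$,*

$$
\sum_{k\ge1}|h[k]|\le K_m,\qquad \|h*x\|_\infty\le4\sqrt P\,e^{-N}\|x\|_\Sigma .
$$

*Proof.* The multinomial expansion writes $x^m$ as a signal with $P_m$ carriers and half-width $m\Omega_{\mathsf B}$. In that space, $\|x^m\|_\Sigma\le\|x\|_\Sigma^m$. By (9), Lemma 1 applies with $(P_m,mN,m\theta)$ in place of $(P,N,\theta)$. For the corresponding $L$, it gives

$$
|x[0]|^m\le K_m^m\max_{1\le k\le L}|x[-k]|^m+4\sqrt{P_m}\,e^{-mN}\|x\|_\Sigma^m .
$$

Taking $m$th roots and using $P_m\le P^m$, we obtain

$$
|x[0]|\le K_m\max_{1\le k\le L}|x[-k]|+4\sqrt P\,e^{-N}\|x\|_\Sigma. \tag{10}
$$

Give $\mathbb C^L\times\mathcal X$ the norm $K_m\|\cdot\|_\infty+4\sqrt Pe^{-N}\|\cdot\|_\Sigma$. On the subspace of pairs $((x[-k])_{k=1}^L,x)$, the functional $x[0]$ has norm at most one by (10). A Hahn–Banach extension gives

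$$
x[0]=\sum_{k=1}^Lc_k\,x[-k]+\ell(x),\qquad \sum_k|c_k|\le K_m,\qquad |\ell(x)|\le4\sqrt Pe^{-N}\|x\|_\Sigma .
$$

Take $h=(1,-c_1,\dots,-c_L)$. Then $(h*x)[0]=\ell(x)$, and translation invariance gives the bound at every index. ∎

For $m=1$ we use the explicit filter of Lemma 1.

### B. Recovery Algorithm

**Theorem 1 (Multiband Unfolding under Bounded Noise).** *Suppose that (9) holds and*

$$
\epsilon(1+K_m)+4\sqrt P\,e^{-N}D<1. \tag{11}
$$

*Then Algorithm 1 unfolds for every known list of $P$ carriers, using only the last $L$ fold-free samples. If (9) and (11) hold with $2P$ in place of $P$ throughout, then $y$ determines $v$ even when the carriers are unknown.*

*Proof.* Lemma 2 and (11) give $\|h*v\|_\infty<\lambda$. Suppose that the samples before $k$ have been recovered. Then the prediction $\tilde v[k]$ in Algorithm 1 satisfies $v[k]-\tilde v[k]=(h*v)[k]$. Therefore

$$
\mathscr M_\lambda(y[k]-\tilde v[k])=\mathscr M_\lambda(v[k]-\tilde v[k])=v[k]-\tilde v[k],
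$$

and the first claim follows by induction.

For the second claim, suppose that $v\ne v'$ give the same $y$, possibly with different carriers. They agree for $k<0$. At the first index $k$ where they differ, $|v[k]-v'[k]|\ge2\lambda$. Let $h$ be the filter for the combined list of $2P$ carriers. Then

$$
|v[k]-v'[k]|=|(h*v)[k]-(h*v')[k]|<2\lambda,
$$

a contradiction. ∎

> **Algorithm 1: Sequential Multiband Unfolding**
>
> **Input:** $y$, $\lambda$, and the filter $h[0],\dots,h[L]$.
> **Result:** $\hat v[k]$ for $k\ge0$.
>
> 1. Set $\hat v[k]=y[k]$ for $-L\le k<0$.
> 2. For $k=0,1,\dots$, compute $\tilde v[k]=-\sum_{n=1}^Lh[n]\hat v[k-n]$ and set $\hat v[k]=\tilde v[k]+\mathscr M_\lambda(y[k]-\tilde v[k])$.

**Near-Linear Rate.** Take $m=\gamma=1$ and $N=\lceil\ln(10\sqrt PD)\rceil$. Theorem 1 applies when

$$
T\le\frac1{2NP\,e\,\Omega_{\mathsf B}},\qquad \epsilon\le\frac1{24\sqrt P}. \tag{12}
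$$

Thus $2NP$ replaces $2^{P-1}$ in (1). The cost is a longer fold-free run, $L=O(P\ln^2(PD))$.

**Random Noise.** The same filter has $\|h\|_2\le1/H(0)\le e^{3/4}$ and $\|h*x\|_\infty<\lambda/2$ at the rate in (12). Suppose that the $\eta[k]$ in (3) are independent with mean zero. By Hoeffding's inequality, $n$ samples are unfolded except with probability at most $4n\,e^{-1/(36\epsilon^2)}$, whatever $P$ is. The limits below therefore concern worst-case noise and undithered quantization.

## III. Limits of Recovery

### A. Pulses Hidden by Folding

For $0<\mu<1$, call $s\in\mathcal X$ a *$\mu$-pulse* if

$$
\|s\|_\Sigma\le1,\qquad s[0]=1,\qquad |s[k]|\le\mu\quad(k\ne0).
$$

Its samples are uniformly close to a nonzero integer sequence. The $\ell^2$ form of this obstruction is central to [7].

**Lemma 3.** *Suppose that $\mathcal X$ contains a $\mu$-pulse. In either case below, two inputs with a fold-free start give identical observations and differ by $2\lambda$ at $k=0$:*

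1. *the observations follow (3) with $\epsilon\ge\mu$;*
2. *the observations come from any $b$-bit quantizer with $2^{-b}>\mu$, and one carrier is zero.*

*In particular, every estimator errs by at least $\lambda$ on one of the two inputs.*

*Proof.* In case 1, take $x_\pm=\pm\lambda s$. Let $\eta_\pm[k]=-x_\pm[k]$ for $k\ne0$, and $\eta_\pm[0]=0$. Then $v_\pm$ vanish except at $k=0$, where $\pm\lambda$ fold to the same value.

In case 2, some quantizer interval has length at least $2^{1-b}\lambda$. Let $c_0$ be its midpoint, and take $x_\pm=(1+\jmath)c_0\pm\lambda s$. Then $\|x_\pm\|_\Sigma\le3\lambda$. For $k\ne0$, the real and imaginary parts of both inputs lie inside this interval. At $k=0$ the inputs differ by $2\lambda$, so their folded values agree. ∎

For worst-case carriers, the zero carrier in case 2 is no restriction. Multiplying $s$ by $e^{\jmath\omega_0t}$ translates all the carriers and preserves the pulse property.

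We use the following result of Andersson [13, Lemma 1 and its proof], which rests on Katz's character sum estimate [14]. For a prime power $q$ and an integer $n\ge2$, put $R=q^n-1$. There are distinct $R$th roots of unity $\zeta_0,\dots,\zeta_{q-1}$ with

$$
\Big|\sum_{p=0}^{q-1}\zeta_p^k\Big|\le(n-1)\sqrt q\qquad\text{whenever } R\nmid k. \tag{13}
$$

**Lemma 4.** *Let $q$ be a prime power, $n\ge2$, and $\mu=(n-1)/\sqrt q<1$. If $\theta\ge\pi/(q^n-1)$, there is a $\mu$-pulse with $q$ carriers. Consequently, for $P\ge q$, some list of $P$ carriers admits a $\mu$-pulse whenever $\rho\le(q^n-1)/P$.*

*Proof.* Choose carriers whose values $\zeta_p$ satisfy (13), and set

$$
s(t)=\operatorname{sinc}\Big(\frac{\pi t}{RT}\Big)\cdot\frac1q\sum_{p=0}^{q-1}e^{-\jmath\omega_pt}. \tag{14}
$$

The envelope belongs to $\mathcal B_{\Omega_{\mathsf B}}$ and is bounded by one. Its samples vanish at the nonzero multiples of $R$, and (13) handles the other nonzero indices. Any additional bands are left empty. ∎

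The sampled components of (14) occupy non-overlapping arcs of the unit circle. The obstruction is therefore present even when no component aliases onto another.

### B. The Optimal Noise Tolerance

**Theorem 2 (Sharp Tolerance and Bit Depth).** *Let $P\to\infty$. Suppose that $\rho$ and $D\ge3$, which may depend on $P$, satisfy*

$$
\frac{\rho}{\ln(PD)}\to\infty,\qquad \limsup\frac\rho P<1 .
$$

*Then*

$$
\epsilon^\star=\frac{1+o(1)}{\sqrt P},\qquad \epsilon^\star_{\rm blind}=\frac{1+o(1)}{\sqrt{2P}},
$$

*and*

$$
\tfrac12\log_2P-o(1)\le b^\star\le\tfrac12\log_2P+\tfrac32+o(1).
$$

*Proof.* **1) Recovery.** Fix $\gamma\in(0,1)$, and take $m=1$ and $N=\lceil\ln(4\sqrt{2P}D/\gamma)\rceil$. For large $P$ we have $\rho\ge4\pi eN/\gamma^5$, so (9) holds for both $P$ and $2P$ carriers. Theorem 1 gives

$$
\epsilon^\star\ge\frac{1-\gamma}{1+(1+10\gamma)\sqrt P},\qquad \epsilon^\star_{\rm blind}\ge\frac{1-\gamma}{1+(1+10\gamma)\sqrt{2P}} .
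$$

Let $P\to\infty$ and then $\gamma\to0$. A uniform quantizer succeeds once $\sqrt2\,2^{-b}<\epsilon^\star$, which proves the upper bound on $b^\star$.

**2) Converse for known carriers.** Let $q$ be the largest prime not exceeding $P$. The prime number theorem gives $q/P\to1$, so eventually $\rho\le(q^2-1)/P$. Lemmas 3 and 4, with $n=2$, give $\epsilon^\star\le q^{-1/2}$ and $2^{-b^\star}\le q^{-1/2}$.

**3) Converse for unknown carriers.** Now let $q$ be the largest prime not exceeding $2P$. Again $\theta\ge\pi/(q^2-1)$ for large $P$. Split the pulse (14), with $n=2$, as $s=s_1+s_2$, where each part contains at most $P$ of its terms. Take

$$
x=2\lambda s_1,\qquad x'=-2\lambda s_2 .
$$

Both have norm at most $2\lambda$. Put $\eta[k]=-\lambda s[k]$ and $\eta'[k]=\lambda s[k]$ for $k\ne0$, with no noise at $k=0$. For $k\ne0$,

$$
v[k]=v'[k]=\lambda(s_1[k]-s_2[k]).
$$

This has modulus at most $\lambda|\operatorname{sinc}(\pi k/R)|<\lambda$, so no fold occurs there. At the remaining index, $v[0]-v'[0]=2\lambda$. The observations coincide, and hence $\epsilon^\star_{\rm blind}\le q^{-1/2}$. ∎

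**Polynomial Rates.** The same proof applies to any fixed $m\ge1$ and $n\ge2$. Using $P_m\sim P^m/m!$, it gives

$$
\begin{aligned}
\rho/(P^{m-1}\ln(PD))\to\infty&\quad\Longrightarrow\quad\liminf\epsilon^\star\sqrt P\ge(m!)^{1/(2m)},\\
\limsup\rho/P^{n-1}<1&\quad\Longrightarrow\quad\limsup\epsilon^\star\sqrt P\le n-1 .
\end{aligned}
$$

The case $m=2$ shows that the upper end of the range in Theorem 2 is correct up to a logarithmic factor. Within that range, extra oversampling does not improve the tolerance to first order. Beyond it, a polynomial rate of fixed degree gains at most a constant factor.

### C. The Rate at a Fixed Noise Level

The pulses of Lemma 4 use carriers chosen for a given $T$. Random carriers give pulses for a whole range of periods at once, so tuning the clock does not help.

**Theorem 3 (Random Carriers).** *Let the $P$ carriers be independent and uniform on $[-W,W]$, where $W\ge\Omega_{\mathsf B}$, and let $0<\mu\le1/2$. With probability at least*

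$$
1-\frac{4000\,W}{\mu^3\,\Omega_{\mathsf B}}\,e^{-\mu^2P/900}, \tag{15}
$$

*the space $\mathcal X$ contains a $\mu$-pulse for every $T\ge\pi/W$. On this event, no decoder unfolds with $\epsilon\ge\mu$ at any uniform rate up to $W/\pi$.*

*Proof.* For $0\le\nu\le W$, define

$$
F(t,\nu)=\frac1P\sum_{p:\,|\omega_p|\le\nu}e^{-\jmath\omega_pt},\qquad f(t,\nu)=\mathbb EF(t,\nu)=\frac\nu W\operatorname{sinc}(\nu t).
$$

Put $\delta=\mu/15$, $t_1=1/(\mu\Omega_{\mathsf B})$ and $J=\lceil2/\delta\rceil$.

**1) Concentration on a grid.** Use the cutoffs $\nu_i=iW/J$ for $0\le i\le J$, and the multiples of $\delta/W$ needed to cover $[-t_1,t_1]$. The number of grid points is at most

$$
(J+1)(2Wt_1/\delta+3)\le1000\,W/(\mu^3\Omega_{\mathsf B}).
$$

At each point, Hoeffding's inequality for the real and imaginary parts gives $\Pr(|F-f|>\delta)\le4e^{-P\delta^2/4}$. With probability at least (15), we therefore have $|F-f|\le\delta$ on the whole grid.

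**2) Passing to all points.** For $\nu_i\le\nu\le\nu_{i+1}$,

$$
|F(t,\nu)-F(t,\nu_i)|\le F(0,\nu_{i+1})-F(0,\nu_i)\le1/J+2\delta,
$$

and $|f(t,\nu)-f(t,\nu_i)|\le1/J$. The function $F-f$ is $2W$-Lipschitz in $t$, so moving to the nearest grid time costs at most $\delta$. It follows that

$$
|F(t,\nu)-f(t,\nu)|\le4\delta+2/J\le\mu/3\qquad(|t|\le t_1,\ 0\le\nu\le W).
$$

**3) The pulse.** Given $T\ge\pi/W$, take $\nu=(\pi/T)\lfloor WT/\pi\rfloor$, which lies in $[W/2,W]$. Then $f(kT,\nu)=0$ for $k\ne0$, and $F(0,\nu)\ge1/2-\mu/3\ge1/3$. Set

$$
s(t)=\operatorname{sinc}(\Omega_{\mathsf B}t)\,\frac{F(t,\nu)}{F(0,\nu)} .
$$

We have $s[0]=1$ and $\|s\|_\Sigma\le1$. For $0<|kT|\le t_1$, step 2 gives $|s[k]|\le\mu$. For $|kT|>t_1$, the sinc factor gives the same bound. Lemma 3 completes the proof. ∎

The probability (15) is exponentially close to one once $P\ge C\mu^{-2}\ln(W/(\mu\Omega_{\mathsf B}))$. By a union bound, the bands are disjoint except with probability at most $P^2\Omega_{\mathsf B}/W$.

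**Theorem 4 (Exponential Rate).** *There are absolute constants $c,C>0$ such that, for $D\ge3$ and $2/\sqrt P\le\epsilon\le2/5$,*

$$
c\,e^{c\epsilon^2P}\le\rho^\star(P,\epsilon,D)\le C\ln(PD)\,e^{C\epsilon^2P\ln(1/\epsilon)} .
$$

*Moreover, if $\rho\le ce^{c\epsilon^2P}$, then $b^\star(P,\rho,D)>\log_2(1/\epsilon)$.*

*Proof.* **1) Lower bound.** Put $\mu=3\epsilon/4$, and note that $P\ge25$. By Bertrand's postulate there is a prime $q$ with $P/2<q\le P$. Then $q^{-1/2}<\mu$, so Lemma 4 gives a $\mu$-pulse for every $\rho\le\rho_1:=P/5$.

Next let $\Lambda=\mu^3e^{\mu^2P/900}/8000$. If $\Lambda\ge1$, Theorem 3 with $W=\Lambda\Omega_{\mathsf B}$ gives carriers with a $\mu$-pulse for every $\rho\le\rho_2:=\Lambda/P$. If $\Lambda<1$, then $\rho_2<\rho_1$. In either case pulses exist up to $\max(\rho_1,\rho_2)$. Since $\mu\ge P^{-1/2}$,

$$
\max(\rho_1,\rho_2)\ge\rho_1^{5/7}\rho_2^{2/7}\ge c\,e^{\mu^2P/3150}.
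$$

Lemma 3 now proves both lower bounds.

**2) Upper bound.** Take $\gamma=1/100$ and $N=\lceil\ln(200\sqrt PD)\rceil$. The second term of (11) is then at most $0.02$.

If $\epsilon\le1/8$, let $m=\lceil20\epsilon^2P\rceil\le21\epsilon^2P$. Then

$$
P_m\le\big(e(1+P/m)\big)^m\le(0.18/\epsilon^2)^m .
$$

Hence $\epsilon(1+K_m)\le1/8+1.1\sqrt{0.18}<0.6$ and $m^2P_m\le\epsilon^{-2m}$.

If $1/8<\epsilon\le2/5$, let $m=4P$. Then $P_m\le\binom{5P}P\le(5e)^P$, so $K_m\le1.1^{1/4}(5e)^{1/8}<1.42$. Hence $\epsilon(1+K_m)<0.97$ and $m^2P_m\le e^{CP}$.

In both cases (11) holds and $m^2P_m\le e^{C\epsilon^2P\ln(1/\epsilon)}$. Condition (9) reads $\rho\ge2\pi e\,m^2NP_m/(\gamma^5P)$, so Theorem 1 gives the claim. ∎

For fixed $\epsilon\le2/5$ and fixed $D$, Theorem 4 gives $\ln\rho^\star=\Theta(P)$. With a $b$-bit converter, where $b\ge2$ and $P\ge4^{b+1}$, the exponent is of order $P/4^b$, up to a factor $O(b)$.

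## IV. Worked Examples

These examples are direct evaluations of the results above.

**Seven Bits, Fifty Bands.** Let $P=50$ and $\|\varphi_p\|_\infty\le14\lambda$, so that $D=700$. Use the 7-bit resolution of the hardware in [1], for which ideal quantization gives $\epsilon=\sqrt2/128$. With $m=\gamma=1$ and $N=12$, the left side of (11) is below $0.871+0.122<1$. Unfolding is guaranteed at $1/T=3262\,\Omega_{\mathsf B}$, from $51{,}343$ fold-free samples. Condition (1) asks for $1/T>1.5\times10^{15}\,\Omega_{\mathsf B}$, even without noise.

**Low Resolution.** Apply Lemma 4 with $n=2$. With $67$ suitably placed bands, every 3-bit quantizer fails for $\rho\le66$. With $257$ such bands, every 4-bit quantizer fails for $\rho\le256$. The confusable inputs have amplitude below $3\lambda$ and fold at no more than one sample.

**Six Bands.** Every nonzero residue modulo $31$ occurs exactly once as a difference of two elements of $\{0,1,3,8,12,18\}$. The corresponding roots of unity satisfy $|\sum_p\zeta_p^k|^2=5$ for $31\nmid k$. Construction (14), with these six roots and $R=31$, gives a $(\sqrt5/6)$-pulse. Noise of size $0.373\lambda$ therefore defeats every decoder for these carriers when $\rho\le31/6$.

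## V. Conclusions

For arbitrary carriers and worst-case noise, the exponential factor in (1) can be removed only if the precision grows with the number of bands. About $\frac12\log_2P$ bits allow a rate nearly linear in $P$, and in that regime we have found the optimal noise tolerance with its constant. A fixed bit depth forces an exponential rate.

Two questions remain. The exponents in Theorem 4 differ by a factor $\ln(1/\epsilon)$, the same factor that separates the bounds in the rank problems of [11], [12]. For unknown carriers, Theorem 1 proves uniqueness but does not supply an efficient decoder.

## VI. Supplementary Material

We prove (7). Put $z=e^{\jmath\xi}$ and $\tau=\tan(\xi/2)$. The bounds below extend by continuity to $\tau=0$ and $\tau=\infty$.

**One Carrier.** We have

$$
S_\alpha=\frac{\tau}{\tau+\jmath\alpha},\qquad \left|\frac{\partial_\tau S_\alpha}{S_\alpha}\right|=\frac{\alpha}{|\tau|\sqrt{\tau^2+\alpha^2}}\le\frac\alpha{\tau^2}.
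$$

Apply the product rule to $G$, using $N/M=a'$ and $|G|\le|S_aS_{a'}|\le|S_a|$. This gives

$$
|\partial_\tau G|\le\frac a{\tau^2+a^2}+\frac{2a'}{\sqrt{\tau^2+a^2}\sqrt{\tau^2+a'^2}}\le\frac{3a}{\tau^2+a^2}.
$$

The last step holds because $\alpha/\sqrt{\tau^2+\alpha^2}$ increases with $\alpha$. Define

$$
w=\frac{a^2}{\tau^2+a^2},\qquad \Pi=\frac{a(1+\tau^2)}{\tau^2+a^2}\le\frac wa+a .
$$

Since $d\tau/d\xi=(1+\tau^2)/2$, the mean of $\Pi$ over the circle is $\frac1\pi\int_{\mathbb R}\frac{a\,d\tau}{\tau^2+a^2}=1$. Each of $A=S_a$ and $A=G$ satisfies

$$
|A|\le\sqrt{1-w}\le e^{-w/2},\qquad |\dot A|\le\kappa\Pi, \tag{S1}
$$

with $\kappa=1/2$ and $\kappa=3/2$, respectively.

**Several Carriers.** Let $\Phi(z)=\prod_pA(\zeta_pz)$, with at most $P$ factors. By (S1), the mean of $|\dot\Phi|$ is at most $\kappa P$.

For a pointwise bound, let $w_p$ be the value of $w$ at $\zeta_pz$, and put $\sigma=\sum_pw_p$. Since $w_p\le1$, the product of all factors other than the $p$th has modulus at most $\min(1,e^{(1-\sigma)/2})$. Therefore

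$$
|\dot\Phi|\le\frac\kappa a\Big(\sigma e^{(1-\sigma)/2}+a^2P\Big)\le\frac\kappa a\Big(\frac2{\sqrt e}+\frac1{16}\Big)\le\frac{4\kappa}{3a}.
$$

No separation of the carriers is needed, because overlapping notches damp one another's derivatives. Multiplying the pointwise bound by the bound on the mean gives

$$
\|\dot\Phi\|_2^2\le\frac{4\kappa^2P}{3a}.
$$

The two values of $\kappa$ give (7). ∎
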